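\documentclass[authoryear,11pt]{elsarticle}

\usepackage{amssymb,amsmath}
\newcommand{\tr}{{\rm tr}}
\newcommand{\T}{\top}
\newcommand{\bm}[1]{\boldsymbol{#1}}

\newtheorem{proposition}{Proposition}
\newproof{proof}{\bf Proof}

\begin{document}

\begin{frontmatter}
\title{A convexity proof of the dominance of Haff type covariance estimators under Stein loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Haddouche and Lu showed that, under a Stein type loss, a class of Haff type estimators of a possibly singular Gaussian covariance matrix dominates the best multiple of the sample covariance matrix. We give an elementary proof of their theorem in which Jensen's inequality replaces the Stein--Haff identity. The resulting bound on the risk difference is sharp.
\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec.intro}

Suppose that we observe the $p\times n$ matrix
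\begin{align}\label{model}
\bm X=\bm B\bm Z,
\end{align}
where the $r\times n$ matrix $\bm Z$ has independent $\mathcal N(0,1)$ entries and the unknown $p\times r$ matrix $\bm B$ has known rank $r\le p$. The parameter of interest is $\bm\Sigma=\bm B\bm B^\T$, the covariance matrix of each column of $\bm X$. Put
\[
\bm S=\bm X\bm X^\T,\qquad q=\min(n,r),\qquad m=\max(n,r),
\]
so that $\bm S$ has rank $q$ almost surely. As in \citet{Tsukuma2016}, an estimator $\hat{\bm\Sigma}$ is judged by the Stein type loss
\begin{align}\label{loss}
L(\hat{\bm\Sigma},\bm\Sigma)=\tr(\bm\Sigma^+\hat{\bm\Sigma})-\ln|\Lambda(\bm\Sigma^+\hat{\bm\Sigma})|-q
\end{align}
and by the risk $R(\hat{\bm\Sigma},\bm\Sigma)=E[L(\hat{\bm\Sigma},\bm\Sigma)]$. Here the superscript $+$ stands for the Moore--Penrose inverse and $|\Lambda(\cdot)|$ for the product of the $q$ positive eigenvalues. No ordering of $p$, $n$ and $r$ is assumed beyond $r\le p$, so both $\bm\Sigma$ and $\bm S$ may be singular.

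The usual estimators are the multiples
\begin{align}\label{usual}
\hat{\bm\Sigma}_a=a\,\bm S,\qquad a>0.
\end{align}
For $r=p\le n$, \citet{Haff1980} improved on them by adding to $\bm S$ a multiple of $\bm I_p/\tr(\bm S^{-1})$. For singular settings, see \citet{Konno2009}, \citet{ChetelatWells2016} and \citet{TsukumaKubokawa2020}. \citet{Fourdrinier2020} enlarged Haff's class with an exponent $\alpha\ge1$, as in \eqref{haff} below, and studied it under a data--based loss. \citet{HaddoucheLu2021} then proved dominance for this larger class in the model \eqref{model} under the loss \eqref{loss}.

Their proof rests on the eigenvalue form of the Stein--Haff identity. They take this integration by parts formula from \citet{Tsukuma2016}, who obtains it from \citet{Sheena1995} when $n\ge r$ and from \citet{KubokawaSrivastava2008} when $n<r$. One then has to differentiate the estimator with respect to the eigenvalues of $\bm S$, and to bound the derivatives and a sum of divided differences.

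We show that the identity can be dispensed with. By Jensen's inequality, the term that it serves to control is bounded, for almost every sample, by a weighted average of $\chi^2_{m-q+1}$ variables. No integration by parts, eigenvalue density or differentiation of eigenvalues is involved. The tools are classical, but we have not seen them used in this way for this problem.

Section \ref{sec.main} contains the theorem and its complete proof. Section \ref{sec.sharp} is a complement, which shows that our risk bound cannot be lowered.

\section{Main result}\label{sec.main}

We begin with the benchmark estimator. Let $\bm W=\bm Z\bm Z^\T$ if $n\ge r$ and $\bm W=\bm Z^\T\bm Z$ if $n<r$. In both cases $\bm W$ has the Wishart law $\mathcal W_q(m,\bm I_q)$, that of the Gram matrix of $q$ independent standard Gaussian vectors of $\mathbb R^m$.

\begin{proposition}[\citealp{Tsukuma2016}]\label{prop.usual}
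The estimators \eqref{usual} have finite risk, which is smallest at $a_o=1/m$.
\end{proposition}

\begin{proof}
Since $\bm B^\T\bm\Sigma^+\bm B=\bm I_r$, the positive eigenvalues of $\bm\Sigma^+\bm S$ are those of $\bm W$. Hence $R(\hat{\bm\Sigma}_a,\bm\Sigma)=q(am-\ln a-1)-E(\ln|\bm W|)$. The last term is finite because $|\bm W|$ is a product of chi--square variables. \qed
\end{proof}

Write $\bm S=\bm H\bm L\bm H^\T$, where $\bm H$ has orthonormal columns $h_1,\dots,h_q$ and $\bm L={\rm diag}(l_1,\dots,l_q)$ with $l_1\ge\dots\ge l_q>0$. For $\alpha\ge1$ and $b>0$, the Haff type estimators are
\begin{align}\label{haff}
\hat{\bm\Sigma}_{\alpha,b}
=a_o\Big(\bm S+b\,\frac{\bm H\bm L^{1-\alpha}\bm H^\T}{\tr(\bm L^{-\alpha})}\Big)
=\frac1m\sum_{i=1}^q(1+b\,w_i)\,l_i\,h_ih_i^\T,
\end{align}
where the weights $w_i=l_i^{-\alpha}/\tr(\bm L^{-\alpha})$ are positive and sum to one. Set
\[
\Delta(\bm\Sigma)=R(\hat{\bm\Sigma}_{\alpha,b},\bm\Sigma)-R(\hat{\bm\Sigma}_{a_o},\bm\Sigma).
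\]
The second assertion below is Proposition 2 of \citet{HaddoucheLu2021}, with strict inequality.

\begin{proposition}\label{prop.main}
For all $\alpha\ge1$, $b>0$ and $\bm\Sigma$ of rank $r$,
\begin{align}\label{bound}
\Delta(\bm\Sigma)\le\frac{m-q+1}{m}\,b-\ln(1+b).
\end{align}
In particular, $\Delta(\bm\Sigma)<0$ for every such $\bm\Sigma$ whenever
\[
0<b\le b_o=\frac{2(q-1)}{m-q+1}.
\]
\end{proposition}

\begin{proof}
The columns of $\bm H$ lie in the range of $\bm\Sigma$, so $\bm H^\T\bm\Sigma^+\bm H$ is positive definite, and $|\Lambda(\bm\Sigma^+\bm H\bm A\bm H^\T)|=|\bm H^\T\bm\Sigma^+\bm H|\,|\bm A|$ for any positive diagonal matrix $\bm A$. Subtracting the two losses therefore gives
\begin{align}\label{difference}
\Delta(\bm\Sigma)=E\Big(\frac bm\,T-\ln\prod_{i=1}^q(1+b\,w_i)\Big),
\qquad T=\sum_{i=1}^q w_i\,l_i\,h_i^\T\bm\Sigma^+h_i .
\end{align}
The main point is to prove that $E(T)\le m-q+1$.

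\medskip\noindent
\emph{Step 1: a second basis of the range of $\bm S$.}
Let $\bm U=\bm I_r$ if $n\ge r$ and $\bm U=\bm Z\bm W^{-1/2}$ if $n<r$. Then $\bm U^\T\bm U=\bm I_q$, $\bm Z\bm Z^\T=\bm U\bm W\bm U^\T$, and $\bm U$ is independent of $\bm W$. Indeed, for $n<r$, multiplying $\bm Z$ on the left by an independent uniform orthogonal matrix preserves its law, leaves $\bm W$ unchanged, and makes $\bm U$ uniformly distributed given $\bm W$.

Take a singular value decomposition $\bm B\bm U=\bm G\bm D\bm V^\T$, chosen as a measurable function of $\bm U$. Here $\bm G$ has orthonormal columns $g_1,\dots,g_q$, the matrix $\bm D$ is positive diagonal and $\bm V$ is orthogonal. By rotation invariance, $\bm M=\bm V^\T\bm W\bm V$ has law $\mathcal W_q(m,\bm I_q)$ given $\bm U$. From $\bm B^\T\bm\Sigma^+\bm B=\bm I_r$ and $\bm S=\bm G\bm D\bm M\bm D\bm G^\T$ we get
\begin{align}\label{basis}
\bm G^\T\bm\Sigma^+\bm G=\bm D^{-2}=:{\rm diag}(\theta_1,\dots,\theta_q),
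\qquad
\bm G^\T\bm S^+\bm G=\bm D^{-1}\bm M^{-1}\bm D^{-1}.
\end{align}
Put $\xi_j=1/(\bm M^{-1})_{jj}$. For a Gram matrix, this is the squared distance from the $j$th vector to the span of the other $q-1$. Hence each $\xi_j$ has law $\chi^2_{m-q+1}$ and is independent of $(\theta_1,\dots,\theta_q)$.

\medskip\noindent
\emph{Step 2: Jensen's inequality.}
Both $(h_i)$ and $(g_j)$ are orthonormal bases of the range of $\bm S$, so the numbers $c_{ij}=(h_i^\T g_j)^2$ sum to one over either index. By \eqref{basis},
\[
T=\sum_{i,j}w_i\,c_{ij}\,l_i\,\theta_j
\qquad\text{and}\qquad
\frac{\theta_j}{\xi_j}=g_j^\T\bm S^+g_j=\sum_i c_{ij}\,l_i^{-1}.
\]
These are averages, with weights $w_ic_{ij}$ and $c_{ij}$ respectively. Since $x\mapsto x^\alpha$ is convex,
\begin{align*}
T^\alpha&\le\sum_{i,j}w_i\,c_{ij}\,l_i^\alpha\,\theta_j^\alpha=\frac{\sum_j\theta_j^\alpha}{\tr(\bm L^{-\alpha})},\\
\sum_j\theta_j^\alpha\,\xi_j^{-\alpha}&\le\sum_{i,j}c_{ij}\,l_i^{-\alpha}=\tr(\bm L^{-\alpha}).
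\end{align*}
Multiply these two inequalities and put $\pi_j=\theta_j^\alpha/\sum_k\theta_k^\alpha$. The trace cancels, and
\begin{align}\label{pointwise}
T\le\Big(\sum_j\pi_j\,\xi_j^{-\alpha}\Big)^{-1/\alpha}\le\sum_j\pi_j\,\xi_j,
\end{align}
where the last step is the convexity of $x\mapsto x^{-\alpha}$. As $\xi_j$ is independent of $\pi_j$ and $\sum_j\pi_j=1$, it follows that $E(T)\le m-q+1$.

\medskip\noindent
\emph{Step 3: conclusion.}
We have $\prod_i(1+b\,w_i)\ge1+b\sum_iw_i=1+b$, so \eqref{difference} yields \eqref{bound}. If $0<b\le b_o$, then
\[
\ln(1+b)>\frac{2b}{2+b}\ge\frac{2b}{2+b_o}=\frac{m-q+1}{m}\,b,
\]
and the right-hand side of \eqref{bound} is negative. \qed
\end{proof}

The separate treatment of the trace and the determinant, the bound on $E(T)$ and the use of $2b/(2+b)$ all appear in \citet{HaddoucheLu2021}. Our contribution is to reach that bound through the pointwise inequality \eqref{pointwise}. The Gaussian facts recalled in Step 1 are standard \citep[see][]{Muirhead1982,Eaton1983}, and \citet{CookForzani2011} also use invariance to pass from a singular Wishart matrix to an invertible one. Applying convexity with the doubly stochastic weights $c_{ij}$ goes back to \citet{Schur1923}.

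\section{Sharpness of the bound}\label{sec.sharp}

The interval $(0,b_o]$ is empty when $q=1$, so let $q\ge2$. The right-hand side of \eqref{bound} is strictly convex in $b$, vanishes at $0$ with negative slope, and tends to infinity. It thus has a single positive zero $b_*$, and $b_*>b_o$ by Step 3. To see that $b_*$ is the exact threshold, we let the eigenvalues of $\bm\Sigma$ spread apart, a device used by \citet{TakemuraSheena2002} for invertible Wishart matrices.

\begin{proposition}\label{prop.sharp}
Let $q\ge2$, $\alpha\ge1$ and $b>0$. The supremum of $\Delta(\bm\Sigma)$ over all $\bm\Sigma$ of rank $r$ equals the right-hand side of \eqref{bound} and is not attained. Hence $\hat{\bm\Sigma}_{\alpha,b}$ dominates $\hat{\bm\Sigma}_{a_o}$ if and only if $b\le b_*$.
\end{proposition}

\begin{proof}
For $q\ge2$ we have $\prod_i(1+b\,w_i)>1+b$, so \eqref{bound} is strict. It remains to approach the bound. Appending zero rows to $\bm B$ does not change \eqref{difference}, so we may take $p=r$. Let $\bm B={\rm diag}(t\bm I_{q-1},\bm I_{r-q+1})$, and split $\bm Z$ into its first $q-1$ rows $\bm Z_1$ and its remaining rows $\bm Z_2$. Then
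\[
\bm X^\T\bm X=t^2\bm Z_1^\T\bm Z_1+\bm Z_2^\T\bm Z_2 .
\]
Let the columns of $\bm N=\bm N(\bm Z_1)$ form an orthonormal basis of $\ker\bm Z_1$. The matrix $\bm Y=\bm Z_2\bm N$ is standard Gaussian of size $(r-q+1)\times(n-q+1)$, so it is a single row or column of length $m-q+1$. The only positive eigenvalue of $\bm Y^\T\bm Y$ is therefore $\xi=\|\bm Y\|^2\sim\chi^2_{m-q+1}$.

Fix $\bm Z$ outside a null set and let $t\to\infty$. Block inversion along $\ker\bm Z_1$ and its orthogonal complement gives
\[
(\bm I_n+\bm X^\T\bm X)^{-1}\longrightarrow\bm N(\bm I_{n-q+1}+\bm Y^\T\bm Y)^{-1}\bm N^\T .
\]
Comparing eigenvalues, we find that $l_1,\dots,l_{q-1}\to\infty$ and $l_q\to\xi$, whence $w_q\to1$. Split $h_q$ into its first $q-1$ coordinates $u$ and its remaining coordinates $v$. Since $\|t\bm Z_1^\T u+\bm Z_2^\T v\|^2=l_q$ stays bounded and $\bm Z_1^\T$ is injective, $u\to0$. Thus $h_q^\T\bm\Sigma^+h_q\ge\|v\|^2\to1$, and $\liminf T\ge\xi$.

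The integrand in \eqref{difference} is at least $-b$, and its lower limit is at least $b\,\xi/m-\ln(1+b)$. Fatou's lemma gives $\liminf\Delta(\bm\Sigma)\ge(m-q+1)\,b/m-\ln(1+b)$. \qed
\end{proof}

Table \ref{tab} compares the two thresholds for some of the pairs $(n,r)$ in the simulations of \citet{HaddoucheLu2021}. Neither threshold depends on $p$ or $\alpha$.

\begin{table}[!htb]
\centering
\begin{tabular}{lccccc}
$(n,r)$ & $(50,10)$ & $(50,20)$ & $(50,30)$ & $(30,20)$ & $(30,40)$\\
\hline\hline
$b_o$ & 0.44 & 1.23 & 2.76 & 3.45 & 5.27\\
$b_*$ & 0.47 & 1.44 & 3.67 & 4.79 & 7.98\\
\hline
\end{tabular}
\caption{The sufficient threshold $b_o$ and the exact threshold $b_*$, to two decimals.}
\label{tab}
\end{table}

\end{document}
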